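# SHARP GROWTH CONDITIONS FOR THE DISCRETIZED PATH TO THE MINIMUM-NORM FIXED POINT OF PSEUDOCONTRACTIONS UNDER MONOTONE PARAMETER RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous pseudocontractive self-mapping, with a fixed point, of a closed convex set $C$ in a real Hilbert space. Consider the method $x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n$, where $\sum\alpha_n=\infty$ and the ratios $\alpha_n/\beta_n$ and $\beta_n^2/\alpha_n$ decrease to zero. We determine exactly which growth bounds on $T$ guarantee convergence to the minimum-norm fixed point from every starting point. For $\alpha_n=(n+2)^{-a}$ and $\beta_n=(n+2)^{-b}$, growth of order $\|x\|(\log\|x\|)^\gamma$ is allowed if and only if $\gamma<\gamma^*$, where $\gamma^*=b$ for $b\ge 1/2$ and $\gamma^*=(2b-a)/(2-2a)$ for $b<1/2$. Divergence already occurs for a mapping of $\mathbb R$ or $\mathbb R^4$, respectively, whose Lipschitz constant on the ball of radius $r$ is $O((\log r)^{\gamma^*})$. When $\alpha_n\ge\beta_n^s$ for some $s<2$, growth of order $\|x\|^q$ with $q>1$ is allowed if and only if $\sum q^{-n}\log(1/\beta_n)=\infty$.

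2020 *Mathematics Subject Classification.* 47H05, 47H10, 47J25.

*Key words and phrases.* Pseudocontraction, explicit method, minimum-norm fixed point, growth condition, counterexample.

## 1. INTRODUCTION

A fixed point of a pseudocontraction $T$ is a zero of the monotone operator $I-T$. An explicit step along a monotone operator may increase the distance to every zero. A convergence proof for an explicit method must therefore first prevent the iterates from escaping to infinity.

Dong, Yao, Chen and Liou [8] discretized a path leading to the minimum-norm fixed point and obtained the method

$$x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n,\qquad n\ge0. \tag{1.1}$$

For Lipschitz $T$, they showed that $\{x_n\}$ is bounded whenever $\alpha_n$, $\alpha_n/\beta_n$ and $\beta_n^2/\alpha_n$ tend to zero. They obtained strong convergence if, in addition, $\sum\alpha_n=\infty$ and $\|x_{n+1}-x_n\|/\beta_n\to0$. Their boundedness result requires no tuning of the parameters to $T$ or to $x_0$. The path itself converges for all continuous pseudocontractions with a fixed point (Zegeye, Shahzad and Alghamdi [15]). This raises a question: how far can the Lipschitz hypothesis be weakened for (1.1), if the parameters are fixed in advance and the starting point is arbitrary?

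Several sufficient conditions are known for closely related methods. Bruck [2] treated bounded domains, and Bakushinskii and Polyak [1] treated operators of linear growth. Chidume and Zegeye [6] assumed a global Lipschitz condition, as do the recent rate estimates in [4, 13]. Chidume and Djitte [5] allowed monotone operators that are bounded on bounded sets, under a smallness condition on the steps that depends on the operator and the starting point. On the negative side, it is well known that explicit Euler steps can overshoot and diverge under superlinear polynomial growth (see, for instance, [10]). We know of no earlier necessary and sufficient growth condition for methods of this type.

Our purpose is to give such a condition when $\sum\alpha_n=\infty$ and the ratios $\alpha_n/\beta_n$ and $\beta_n^2/\alpha_n$ decrease to zero. For growth of order $rL(r)$ with $L$ nondecreasing, it is a test on a scalar recursion (Theorem 3.4). We then draw three consequences.

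- For power-law parameters, the Lipschitz hypothesis can be relaxed by an explicit power of the logarithm and no further (Theorem 3.5). When $\beta_n$ decays more slowly than $n^{-1/2}$, one-dimensional overshooting does not reach the critical exponent. We reach it with a mapping of $\mathbb R^4$ in which two rotating planes drive each other outwards in turn.
- Superlinear polynomial growth requires steps that are doubly exponentially small infinitely often. If $\alpha_n\ge\beta_n^s$ for some $s<2$, the exact condition is the divergence of a series (Theorem 3.7).
- Every prescribed growth can be handled by some parameters. If $\beta_nL(e^n)$ is required to have a limit in $[0,\infty]$, the exact barrier is Osgood's condition $\int^\infty dr/(rL(r))=\infty$ (Theorem 3.8).

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $x\in H$ and $z\in C$. We write $t_+=\max\{t,0\}$ and identify $\mathbb C$ with the Euclidean plane. We use the following terms.

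- A mapping $T:C\to C$ is a *pseudocontraction* if $A=I-T$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$. Its set of fixed points is $Fix(T)$.
- A *gauge* is a nondecreasing function $L:[0,\infty)\to[1,\infty)$.
- $\mathcal P(L)$ is the class of continuous pseudocontractions $T:C\to C$, with $H$ and $C$ arbitrary, such that $Fix(T)\neq\emptyset$ and, for some constant $M$,
$$\|x-Tx\|\le MrL(r)\quad\text{whenever } r\ge1,\ x\in C,\ \|x\|\le r. \tag{2.1}$$
- A pair of sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ is *admissible* if $\sum\alpha_n=\infty$ and both $\alpha_n/\beta_n$ and $\beta_n^2/\alpha_n$ are nonincreasing with limit zero.

For an admissible pair, $\beta_n=(\alpha_n/\beta_n)(\beta_n^2/\alpha_n)$ is nonincreasing with limit zero, and hence so is $\alpha_n$. Condition (2.1) holds if the Lipschitz constant of $T$ on $\{x\in C:\|x\|\le r\}$ is $O(L(r))$.

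The first lemma is the usual recursion lemma of [14], applied to positive parts. The second is Minty's classical argument.

**Lemma 2.1** ([14]). *Let $t_n\in(0,1)$ with $\sum t_n=\infty$. If a real sequence satisfies $\xi_{n+1}\le(1-t_n)\xi_n+o(t_n)$, then $\limsup\xi_n\le0$.*

**Lemma 2.2.** *If $T:C\to C$ is a continuous pseudocontraction, then*
$$Fix(T)=\{w\in C:\langle Az,w-z\rangle\le0\ \text{for all }z\in C\}.$$
*In particular, $Fix(T)$ is closed and convex.*

*Proof.* Fixed points satisfy the inequalities by monotonicity. Conversely, taking $z=w-tAw\in C$ with $0<t<1$ gives $\langle Az,Aw\rangle\le0$. Letting $t\to0$ gives $Aw=0$. $\square$

The last lemma provides a monotone mapping that vanishes near the origin and stays within a bounded distance of a rotation.

**Lemma 2.3.** *There is a monotone Lipschitz mapping $B:\mathbb C\to\mathbb C$ such that $Bz=0$ for $|z|\le1$ and $|Bz-iz|\le7$ for all $z$.*

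*Proof.* Put $\varphi(r)=3\min\{(r-1)_+,2\}$ and $\psi(r)=r\min\{(r-2)_+,1\}$. Define $B0=0$ and
$$Bz=\big(\varphi(|z|)+i\psi(|z|)\big)z/|z|.$$
Then $B$ vanishes on the unit disc. The bound follows from $0\le\varphi\le6$ and $0\le r-\psi(r)\le2$.

Off the circles $r=1,2,3$, the derivative of $B$ in the polar orthonormal frame is
$$\begin{pmatrix}\varphi'&-\psi/r\\ \psi'&\varphi/r\end{pmatrix}.$$
Its entries are bounded and its diagonal is nonnegative. Moreover, $(\psi'-\psi/r)^2\le4\varphi\varphi'/r$. Indeed, the left side vanishes unless $2<r<3$, and there it is at most $9$ while the right side is at least $18$. The symmetric part of the derivative is therefore positive semidefinite. Since $B$ is continuous, integration along segments shows that it is monotone and Lipschitz. $\square$

## 3. MAIN RESULTS

We begin by fixing the method and the notion of convergence.

**Algorithm 3.1.** *Given an admissible pair, a pseudocontraction $T:C\to C$ and $x_0\in C$, set*
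$$y_n=P_C[(1-\alpha_n)x_n],\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nTx_n,\qquad n\ge0.$$

We call the pair *globally convergent on $\mathcal P(L)$* if, for every $T\in\mathcal P(L)$ and every $x_0$ in its domain, $\{x_n\}$ converges in norm to the minimum-norm fixed point of $T$.

**Remark 3.2.** The iteration can be written as
$$x_{n+1}=x_n+(1-\beta_n)(y_n-x_n)-\beta_nAx_n. \tag{3.1}$$
Put $\lambda_n=(1-\beta_n)\alpha_n$. If $0\in C$, then (3.1) becomes
$$x_{n+1}=(1-\lambda_n)x_n-\beta_nAx_n, \tag{3.2}$$
which is Bruck's iteration [2]. All our counterexamples have $0\in C$, so they also apply to that iteration.

We first show that boundedness is the only issue. The proof uses weighted averages as in [3]. Monotonicity of $\alpha_n/\beta_n$ plays the role that bounded variation plays for the flow studied in [7].

**Proposition 3.3.** *Let $T:C\to C$ be a continuous pseudocontraction with $Fix(T)\ne\emptyset$. If the sequences $\{x_n\}$ and $\{Tx_n\}$ of Algorithm 3.1 are bounded, then $\{x_n\}$ converges in norm to the minimum-norm fixed point $x^*$.*

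*Proof.* Fix $z\in C$. We have $\|y_n-x_n\|\le\alpha_n\|x_n\|$ and $\langle y_n-x_n+\alpha_nx_n,y_n-z\rangle\le0$. Hence
$$\langle y_n-x_n,x_n-z\rangle\le-\alpha_n\langle x_n,x_n-z\rangle+O(\alpha_n^2).$$
Also $\|x_{n+1}-x_n\|^2=O(\beta_n^2)=o(\alpha_n)$. From (3.1) and monotonicity we get
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\beta_n\langle Az,x_n-z\rangle-2\alpha_n\langle x_n,x_n-z\rangle+o(\alpha_n). \tag{3.3}$$

Choose $m$ with $2\alpha_m<1$. Define a bounded sequence in $C$ by $w_m=x_m$ and $w_{n+1}=(1-2\alpha_n)w_n+2\alpha_nx_n$, and put
$$\xi_n=\langle Az,w_n-z\rangle+\frac{\alpha_n}{\beta_n}\|x_n-z\|^2.$$
Multiply (3.3) by $\alpha_n/\beta_n$. Since this ratio decreases to zero, we obtain $\xi_{n+1}\le(1-2\alpha_n)\xi_n+o(\alpha_n)$. Lemma 2.1 gives $\limsup\langle Az,w_n-z\rangle\le0$ for every $z\in C$. By Lemma 2.2, all weak cluster points of $\{w_n\}$ are fixed points. As $x^*=P_{Fix(T)}0$, it follows that
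$$\limsup_{n\to\infty}\langle x^*,x^*-w_n\rangle\le0.$$

Finally, put $\zeta_n=\|x_n-x^*\|^2-\langle x^*,x^*-w_n\rangle$. Inequality (3.3) with $z=x^*$ gives $\zeta_{n+1}\le(1-2\alpha_n)\zeta_n+o(\alpha_n)$. Thus $\limsup\zeta_n\le0$, and $x_n\to x^*$. $\square$

We can now state the exact growth condition.

**Theorem 3.4.** *Let $L$ be a gauge and let $\{\alpha_n\},\{\beta_n\}$ be admissible. For $K\ge1$ define*
$$r_0=K,\qquad r_{n+1}=r_n\sqrt{1+K\beta_n^2L(r_n)^2}. \tag{3.4}$$
*The pair is globally convergent on $\mathcal P(L)$ if and only if*
$$\liminf_{n\to\infty}\frac{\beta_n^2}{\alpha_n}L(r_n)^2=0\qquad\text{for every }K\ge1. \tag{3.5}$$
*If (3.5) fails, there is a mapping $T\in\mathcal P(L)$ on the positive cone of $\ell^2$, Lipschitz on bounded sets, for which $\|x_n\|\to\infty$ from some starting point.*

*Proof. Sufficiency.* Let $T\in\mathcal P(L)$, with $M$ as in (2.1). Fix $p\in Fix(T)$ and put $c=\|p\|$ and $\rho_n=\|x_n-p\|+c$, so that $\|x_n\|\le\rho_n$.

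The point $(1-\alpha_n)x_n+\alpha_np$ lies in $C$, so its distance from $y_n$ is at most $\alpha_nc$. By (3.1),
$$\rho_{n+1}\le\|(1-\lambda_n)(x_n-p)-\beta_nAx_n\|+(1+\lambda_n)c. \tag{3.6}$$
Suppose that $\rho_n\le r$, where $r\ge\max\{1,4c\}$. Set
$$h=M\beta_nrL(r),\qquad t=(1+\lambda_n)c,\qquad s=(1-\lambda_n/4)r-t.$$
Then $t\le r/2$, $s\ge r/4$ and $(1-\lambda_n)(r-c)\le s$. Since $\langle Ax_n,x_n-p\rangle\ge0$, (3.6) gives
$$\rho_{n+1}^2\le\big(\sqrt{s^2+h^2}+t\big)^2\le(s+t)^2+(1+t/s)h^2.$$
Consequently,
$$\rho_{n+1}^2\le r^2\Big(1-\frac{\lambda_n}{4}+3M^2\beta_n^2L(r)^2\Big). \tag{3.7}$$

Take $K=\max\{1,4c,\rho_0,3M^2\}$. By (3.7) and induction, $\rho_n\le r_n$ for all $n$. By (3.5), there is $m$ such that
$$K\beta_m^2L(r_m)^2\le(1-\beta_0)\alpha_m/4.$$
Since $\beta_n^2/\alpha_n$ and $\beta_n$ are nonincreasing, $K\beta_n^2L(r_m)^2\le\lambda_n/4$ for all $n\ge m$. Applying (3.7) with $r=r_m$, we get $\rho_n\le r_m$ for all $n\ge m$. So $\{x_n\}$ and $\{Tx_n\}$ are bounded, and Proposition 3.3 applies.

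*Necessity.* Suppose that, for some $K\ge1$ and $\delta>0$,
$$\beta_n^2L(r_n)^2\ge\delta\alpha_n,\qquad n\ge0.$$
Then $L(r_n)\to\infty$, so $r_n\uparrow\infty$. We construct an orbit with $\|x_n\|=2r_n$. It enters a new coordinate at each step, as in the lower bounds of Nemirovsky and Yudin [11]. The mapping comes from a maximum of convex functions, smoothed as in [12].

First we define the orbit. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, let $C$ be the positive cone, and let $\Pi_m$ be the orthogonal projection onto the span of $e_0,\dots,e_m$. Put
$$\eta_n=2^{-n}\beta_n,\qquad\kappa_n=1-\lambda_n-\beta_n\eta_n\in(0,1),\qquad c_n=\frac{2}{\beta_n}\sqrt{r_{n+1}^2-\kappa_n^2r_n^2}.$$
Since $0\le1-\kappa_n^2\le2\alpha_n+2\beta_n^2$, we have
$$2r_n\le c_n\le M_1r_nL(r_n),\qquad M_1=2\sqrt{K+2+2/\delta}. \tag{3.8}$$
Define
$$x_0=2r_0e_0,\qquad x_{n+1}=\kappa_nx_n+\beta_nc_ne_{n+1}. \tag{3.9}$$
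Then $x_n\in C$, $\Pi_nx_n=x_n$ and $\|x_n\|=2r_n$.

Next we define the mapping. Consider the convex functions and constants
$$f_m(x)=\frac{\eta_m}{2}\big(\|\Pi_mx\|^2-r_m^2\big)-c_m\langle x,e_{m+1}\rangle,\qquad\mu_m=\frac34\eta_mr_m^2.$$
Let $\Delta$ be the set of finitely supported nonnegative sequences with sum at most $1$. For $x\in C$, let $t(x)\in\Delta$ maximize
$$\sum_m\Big(t_mf_m(x)-\frac{\mu_m}{2}t_m^2\Big). \tag{3.10}$$
If $r_m\ge\|x\|$, then $f_m(x)\le0$, and replacing a positive $t_m$ by zero increases (3.10). The problem is therefore finite-dimensional and strictly concave. Its maximizer exists and is unique, and $t_m(x)=0$ whenever $r_m\ge\|x\|$.

Adding the first-order optimality conditions at $x$ and $y$ gives
$$\sum_m\mu_m\big(t_m(x)-t_m(y)\big)^2\le\sum_m\big(t_m(x)-t_m(y)\big)\big(f_m(x)-f_m(y)\big). \tag{3.11}$$
On a bounded subset of $C$ only finitely many indices occur, so (3.11) shows that $t$ is Lipschitz there. The same is then true of
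$$Ax=\sum_mt_m(x)\nabla f_m(x)=\sum_mt_m(x)\big(\eta_m\Pi_mx-c_me_{m+1}\big).$$
By convexity of the $f_m$, the quantity $\langle Ax-Ay,x-y\rangle$ is at least the right side of (3.11). Thus $T=I-A$ is pseudocontractive.

The point $Tx$ is a convex combination of $x$ and the points $x-\eta_m\Pi_mx+c_me_{m+1}$, all of which lie in $C$. So $T$ maps $C$ into itself. By (3.8),
$$\|Ax\|\le\|x\|+M_1\|x\|L(\|x\|).$$
Hence $T0=0$ and $T\in\mathcal P(L)$.

Finally we compute $Ax_n$. We have $f_n(x_n)=2\mu_n$. For $m>n$, the inequality $\eta_m\le\eta_n/2$ gives
$$f_m(x_n)=\frac{\eta_m}{2}(4r_n^2-r_m^2)\le\mu_n.$$
For $m<n$, we have $\Pi_{m+1}x_n=\tau x_{m+1}$ for some $\tau\in(0,1]$. Therefore, by (3.8),
$$f_m(x_n)\le\tau(2\eta_mr_m^2-\beta_mc_m^2)\le0.$$
At the vertex $t_n=1$ of $\Delta$, the $n$th partial derivative of (3.10) with $x=x_n$ is thus $\mu_n>0$, and all the others are at most $\mu_n$. This vertex is the maximizer, so $Ax_n=\eta_nx_n-c_ne_{n+1}$. It follows that (3.9) is exactly the iteration (3.2), and $\|x_n\|=2r_n\to\infty$. $\square$

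For bounded $L$, condition (3.5) holds automatically. For admissible pairs, Theorem 3.4 therefore contains the convergence statement of [8, Theorem 3.5], without the assumption on $\|x_{n+1}-x_n\|/\beta_n$.

The counterexample just constructed lives on an infinite-dimensional cone, and its local Lipschitz constants may be much larger than $L$. For power-law parameters, neither feature is needed. Let
$$\alpha_n=(n+2)^{-a},\qquad\beta_n=(n+2)^{-b},\qquad 0<b<a<2b,\quad a\le1. \tag{3.12}$$
These are exactly the exponents for which the pair is admissible. Put
$$\gamma^*=\begin{cases}b,& b\ge1/2,\\[4pt] \dfrac{2b-a}{2(1-a)},& b<1/2.\end{cases}$$
Note that $0<\gamma^*<b$ when $b<1/2$.

**Theorem 3.5.** *Let the parameters be given by (3.12), and let $L_\gamma(r)=(\log(e+r))^\gamma$ for $\gamma\ge0$.*

- (i) *If $\gamma<\gamma^*$, the pair is globally convergent on $\mathcal P(L_\gamma)$.*
- (ii) *Let $C=H=\mathbb R$ if $b\ge1/2$, and $C=H=\mathbb R^4$ if $b<1/2$. There is a pseudocontraction $T:H\to H$ with $T0=0$, whose Lipschitz constant on the ball of radius $r$ is $O(L_{\gamma^*}(r))$, such that $\|x_n\|\to\infty$ from some starting point.*

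*In particular, the pair is globally convergent on $\mathcal P(L_\gamma)$ if and only if $\gamma<\gamma^*$.*

*Proof.* (i) Fix $K$ and put $u_n=\log(e+r_n)$, with $r_n$ as in (3.4). This sequence is increasing, and $\log(1+t)\le t^s/s$ for $t\ge0$ and $0<s\le1$. Hence
$$u_n\le u_0+\frac{K^s}{2s}\,u_n^{2\gamma s}\sum_{k<n}\beta_k^{2s}.$$
If $b>1/2$, choose $s\le1$ with $2\gamma s<1<2bs$. Then $\{u_n\}$ is bounded. If $b=1/2$, the choice $s=1$ gives $u_n^{1-2\gamma}=O(\log n)$. In both cases (3.5) follows.

If $b<1/2$, the choice $s=1$ gives, for every $\gamma<1/2$,
$$u_n=O\big(n^{(1-2b)/(1-2\gamma)}\big). \tag{3.13}$$
Therefore
$$\frac{\beta_n^2}{\alpha_n}u_n^{2\gamma}=O\Big(n^{\frac{2\gamma(1-a)-(2b-a)}{1-2\gamma}}\Big),$$
which tends to zero when $\gamma<\gamma^*$. Theorem 3.4 now gives (i).

(ii) If $b\ge1/2$, take $Ax=4xL_b(|x|)$ on $\mathbb R$ and $x_0=e^2$. We have $0\le A'(x)\le8L_b(|x|)$. If $|x_n|\ge e^{n+2}$, then $\beta_nL_b(|x_n|)\ge1$, and (3.2) gives $|x_{n+1}|\ge3|x_n|\ge e^{n+3}$. Thus $T=I-A$ has the required properties.

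From now on let $b<1/2$, so that $a<1$, and identify $\mathbb R^4$ with $\mathbb C^2$. The idea is as follows. The iteration for $Az=igz$ moves outwards while $\beta_n^2g^2$ is large compared with $\alpha_n$, so the speed $g$ must be raised repeatedly. Lemma 2.3 raises it, but also introduces an inward force. We use the large amplitude in one plane to switch on a constant force in the other. This moves the second plane's centre of rotation so far that the inward force becomes negligible. The planes then exchange roles.

*Step 1: parameters.* Put $\nu=b-a/2$ and fix an integer $Q\ge2$ with $Q^\nu\ge4$. Set
$$N_k=Q^kN_0\quad(k\ge0),\qquad g_k=10(2N_{k+2})^\nu\quad(k\ge-1).$$
The integer $N_0$ is taken large in terms of $a$, $b$ and $Q$ only, and we use this below without further mention. We have
$$g_{k-1}\le g_k/4,\qquad\beta_n^2g_k^2\ge100\alpha_n\quad(n\le N_{k+2}). \tag{3.14}$$
For $k\ge1$ and $N=N_k\le n<N_{k+1}$, write $\delta_n=\beta_ng_k$ and $d_n=\beta_ng_{k-1}$. Since $a<1$, $\nu<1$ and $\delta_n=O(N^{-a/2})$,
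$$\frac{100}{N}\le100\alpha_n\le d_n^2\le\frac{\delta_n^2}{16},\qquad\delta_n\le1,\qquad1\le g_k\le N. \tag{3.15}$$
Squaring shows that
$$1+\frac{d^2}{3}\le|1-\lambda_n-id|\le1+\frac{d^2}{2}\qquad\text{if }100\alpha_n\le d^2\le1. \tag{3.16}$$

*Step 2: the induction hypothesis.* We construct monotone Lipschitz mappings $A_0,A_1,\dots$ of $\mathbb C^2$ that vanish at $0$. The starting point $x_0$ is the same for all of them. The two coordinates are called $z$ and $w$, and these names are exchanged after each stage.

At the start of stage $k\ge1$, let $x_n=(z_n,w_n)$ be the orbit (3.2) of $A_{k-1}$, and put
$$N=N_k,\qquad D=|z_N|,\qquad R=R_k=DN^{-8}.$$
The hypothesis is that $R\ge1$ and:

- (a) $\|A_{k-1}(z,w)-(ig_{k-1}z,\,ig_{k-2}w)\|\le R$ on $\mathbb C^2$;
- (b) $|w_n|\le R$ for $n\le N$;
- (c) $|z_n|\le(1-N^{-2})D$ for $n<N$.

For $k=1$, take $A_0(z,w)=(ig_0z,ig_{-1}w)$ and $x_0=(N_1^8,0)$. Then $w_n=0$. For $n<N_1$ we have $\alpha_n\ge1/N_1$, so (3.14) gives $|z_{n+1}|^2\ge(1+98/N_1)|z_n|^2$. The hypothesis follows.

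*Step 3: definition of $A_k$.* Put $F=DN^{-4}$ and
$$\sigma(z,w)=\sqrt{|z|^2+F^2}+\operatorname{Re}w-\Big(1-\frac{1}{2N^2}\Big)D,\qquad W=\min\{\sigma_+,F\}\,\nabla\sigma.$$
The field $W$ is the gradient of a nondecreasing convex function of the convex function $\sigma$, so it is monotone. Since $\|\nabla\sigma\|\le\sqrt2$ and $\nabla\sigma$ is $(1/F)$-Lipschitz, $W$ is $3$-Lipschitz and $\|W\|\le\sqrt2F$. Its $w$-component equals $F$ wherever $\sigma\ge F$.

With $B$ from Lemma 2.3, define
$$A_k(z,w)=A_{k-1}(z,w)+\big(0,\,(g_k-g_{k-2})R\,B(w/R)\big)+W(z,w).$$
The increment $A_k-A_{k-1}$ is monotone and has Lipschitz constant $O(g_k)$. It vanishes on the set
$$\{|z|\le(1-N^{-2})D,\ |w|\le R\},$$
because there $\sigma\le F+R-D/(2N^2)<0$. This set contains the ball of radius $R$ and the points $x_0,\dots,x_{N-1}$. The orbit up to $x_N$ is therefore unchanged, and we continue it using $A_k$.

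By (a) and Lemma 2.3,
$$A_k(z,w)=(ig_{k-1}z,\,ig_kw)+E(z,w)+W(z,w), \tag{3.17}$$
where $\|E\|\le R+7g_kR\le8DN^{-7}$. In particular, $\|E+W\|\le2F$.

*Step 4: the orbit for $N\le n<N'$, where $N'=N_{k+1}$.* If $|z_n|\ge D$, then $2F\le2N^{-4}|z_n|$. Using (3.15)–(3.17), we obtain by induction
$$D\le|z_n|\le|z_{n+1}|\le(1+d_n^2)|z_n|\le\Big(1+\frac{\delta_n^2}{16}\Big)|z_n|. \tag{3.18}$$

For the other coordinate, put $c=iF/g_k$ and $v_n=w_n-c$. Then $|c|\ge DN^{-5}\ge2R$, so $|v_N|\ge|c|/2$. Let $\varepsilon_n$ be the $w$-component of $(E+W)(x_n)$, minus $F$. By (3.2) and (3.17),
$$v_{n+1}=(1-\lambda_n-i\delta_n)v_n-\lambda_nc-\beta_n\varepsilon_n.$$
Suppose that $|v_n|\ge|c|/2$. There are two cases.

- If $|v_n|\le D/(4N^2)$, then $|z_n|\ge D$ and $\operatorname{Re}c=0$ give $\sigma(x_n)\ge D/(4N^2)\ge F$. Hence $|\varepsilon_n|\le8DN^{-7}\le16N^{-2}|v_n|$.
- If $|v_n|>D/(4N^2)$, then $|\varepsilon_n|\le3F\le12N^{-2}|v_n|$.

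In both cases, (3.15) and (3.16) give
$$|v_{n+1}|\ge\Big(1+\frac{\delta_n^2}{3}-2\alpha_n-\frac{16}{N^2}\Big)|v_n|\ge\Big(1+\frac{\delta_n^2}{4}\Big)|v_n|. \tag{3.19}$$
By induction, (3.19) holds throughout the stage.

*Step 5: closing the induction.* Let $\Lambda=\prod_{n=N}^{N'-1}(1+\delta_n^2/16)$. By (3.15),
$$\log\Lambda\ge50\sum_{n=N}^{2N-1}\alpha_n\ge N^{1-a}.$$
From (3.19) we get $|v_{N'}|\ge\Lambda^2|c|/2$. Therefore
$$D':=|w_{N'}|\ge\frac{\Lambda^2|c|}{4}\ge\frac{\Lambda^2D}{4N^5}.$$
Since $\Lambda\ge4Q^8N^{13}$, it follows that
$$R_{k+1}=D'(QN)^{-8}\ge\Lambda D\ge\exp(N_k^{1-a})R_k. \tag{3.20}$$

We check the hypothesis for $k+1$, with the coordinates exchanged. Property (a) follows from (3.17) and $2F\le R_{k+1}$. Property (b) holds because (c) and (3.18) give $|z_n|\le\Lambda D\le R_{k+1}$ for $n\le N'$.

For (c), we have $|w_n|\le|v_{N'-1}|+|c|$ for every $n<N'$. This follows from (3.19) if $n\ge N$, and from $|w_n|\le R\le|c|$ if $n<N$. Using (3.19) once more,
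$$|w_n|\le\frac{D'+|c|}{1+1/N}+|c|\le\Big(\frac{N}{N+1}+\frac{8}{\Lambda^2}\Big)D'\le\Big(1-\frac1{N'^2}\Big)D'.$$
This closes the induction.

*Step 6: the limit mapping.* By (3.20), $R_k\uparrow\infty$. On each ball the mappings $A_k$ are therefore eventually equal, and their limit $A$ is monotone with $A0=0$. Each increment vanishes on the part of the orbit that precedes its stage, so the sequence constructed above is the orbit of $A$. By (3.18), $\|x_n\|\ge R_k$ throughout stage $k$. Hence $\|x_n\|\to\infty$.

If $k\ge2$ and $R_k<r\le R_{k+1}$, then $A=A_k$ on the ball of radius $r$. Its Lipschitz constant there is
$$O\Big(\sum_{j\le k}g_j\Big)=O(N_{k-1}^\nu)=O\big((\log r)^{\nu/(1-a)}\big),$$
because $\log R_k\ge N_{k-1}^{1-a}$. Since $\nu/(1-a)=\gamma^*$, the mapping $T=I-A$ proves (ii). $\square$

**Remark 3.6.** When $b<1/2$, the exponent $\gamma^*$ cannot be reached on the real line. There the two terms $(1-\lambda_n)(x_n-p)$ and $\beta_nAx_n$ in (3.6) never have opposite signs. Thus $\rho_n\le r$ implies $\rho_{n+1}\le r$ as soon as $r\ge\max\{1,4\|p\|\}$ and $M\beta_nL(r)\le1/2$. For $\gamma<b$, (3.13) gives $\beta_nL_\gamma(r_n)\to0$, so the iterates are bounded and converge. The one-dimensional example in the proof works for every $b$. Hence the critical exponent on the line is $b$, which is larger than $\gamma^*$. We do not know whether $\mathbb R^4$ can always be replaced by $\mathbb R^2$ or $\mathbb R^3$.

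We next turn to polynomial growth.

**Theorem 3.7.** *Let $q>1$ and $L(r)=(1+r)^{q-1}$. Let $\{\alpha_n\},\{\beta_n\}$ be admissible, with $\alpha_n\ge\beta_n^s$ for some $s<2$ and all large $n$. The pair is globally convergent on $\mathcal P(L)$ if and only if*
$$\sum_{n=0}^\infty q^{-n}\log\frac1{\beta_n}=\infty. \tag{3.21}$$
*For arbitrary sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ that violate (3.21), the method (1.1) has an unbounded orbit for $Tx=-|x|^{q-1}x$ on $\mathbb R$.*

*Proof.* Suppose first that the series converges. Put
$$t_n=\frac{1}{q-1}\sum_{k\ge n}q^{n-k}\log\frac{2}{\beta_k}.$$
Then $(q-1)t_n\ge\log(2/\beta_n)$ and $t_{n+1}\le qt_n-\log(2/\beta_n)$. Take $Tx=-|x|^{q-1}x$, which belongs to $\mathcal P(L)$. If $\log|x_n|\ge t_n+q^n$, then $\beta_n|x_n|^{q-1}\ge2$. Hence
$$|x_{n+1}|\ge\beta_n|x_n|^q-|x_n|\ge\frac{\beta_n}{2}|x_n|^q,$$
and $\log|x_{n+1}|\ge t_{n+1}+q^{n+1}$. The orbit of $x_0=e^{t_0+1}$ is therefore unbounded.

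Conversely, suppose that the pair is not globally convergent. By Theorem 3.4, $\beta_n^2L(r_n)^2/\alpha_n$ is bounded away from zero for some $K$. Put $u_n=\log(1+r_n)$ and $\ell_n=\log(1/\beta_n)$. Admissibility forces $s>1$, and the assumption on $\alpha_n$ gives
$$(q-1)u_n\ge(1-s/2)\ell_n-O(1).$$
By (3.4),
$$\begin{aligned}u_{n+1}&\le u_n+\big((q-1)u_n-\ell_n\big)_++O(1)\\&=qu_n-\min\{(q-1)u_n,\ell_n\}+O(1)\\&\le qu_n-(1-s/2)\ell_n+O(1).\end{aligned}$$
Divide by $q^{n+1}$ and sum. Since $u_n\ge0$, we obtain $\sum q^{-n}\ell_n<\infty$. $\square$

Condition (3.21) implies that, for each $q_1\in(1,q)$, we have $\beta_n\le\exp(-q_1^{\,n})$ infinitely often. This is compatible with $\sum\alpha_n=\infty$, because sharp drops may be followed by long constant stretches. Our last result shows that such parameters handle any prescribed growth, and it identifies the barrier that appears when oscillation is excluded.

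**Theorem 3.8.**

- (i) *For every gauge $L$, some admissible pair is globally convergent on $\mathcal P(L)$.*
- (ii) *No admissible pair is globally convergent on $\mathcal P(L)$ for all gauges $L$.*
- (iii) *Let $L$ be a gauge. There is an admissible pair that is globally convergent on $\mathcal P(L)$ and for which $\lim\beta_nL(e^n)$ exists in $[0,\infty]$ if and only if*
$$\int_1^\infty\frac{dr}{rL(r)}=\infty. \tag{3.22}$$

The limit in (iii) exists whenever $\beta_n$ and $L$ are given by logarithmico-exponential functions, since every such function is eventually monotone [9].

*Proof.* (i) We take $\alpha_n=\beta_n^{3/2}$, with $\beta_n$ constant on consecutive blocks. Set $m_1=0$ and $b_0=1$. Suppose that $\beta_n$ has been chosen for $n<m_j$, and let $r^{(j)}$ be the term $r_{m_j}$ of (3.4) with $K=j$. Choose $0<b_j\le b_{j-1}/2$ such that $b_j^{1/2}L(r^{(j)})^2\le1/j$. Put
$$m_{j+1}=m_j+\lceil b_j^{-3/2}\rceil,\qquad\beta_n=b_j\quad(m_j\le n<m_{j+1}).$$
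Each block contributes at least $1$ to $\sum\alpha_n$, so the pair is admissible. The terms of (3.4) are nondecreasing in $K$. Hence, for fixed $K$, the expression in (3.5) is at most $1/j$ at $n=m_j$ whenever $j\ge K$. Theorem 3.4 applies.

(ii) Suppose that $\beta_nL(e^n)\ge\varepsilon>0$ for all $n$. For $K\ge\max\{1,e^2/\varepsilon^2\}$, induction gives $r_n\ge e^n$, so (3.5) fails. Global convergence on $\mathcal P(L)$ therefore implies
$$\liminf_{n\to\infty}\beta_nL(e^n)=0. \tag{3.23}$$
A given pair violates (3.23) for any gauge with $L(e^n)=1/\beta_n$.

(iii) Condition (3.22) is equivalent to $\sum1/L(e^n)=\infty$. If a pair as in (iii) exists, then $\beta_nL(e^n)\to0$ by (3.23). Since $\sum\beta_n=\infty$, (3.22) follows.

Conversely, assume (3.22) and put $g(u)=\max\{L(e^u),u\}$ for $u\ge0$. Cauchy's condensation test gives $\sum1/g(n)=\infty$, because
$$\frac{2^k}{g(2^k)}=\min\Big\{\frac{2^k}{L(e^{2^k})},\,1\Big\}.$$
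Define
$$s_n=1+\sum_{k=0}^n\frac1{g(k)},\qquad\alpha_n=\frac{1}{g(n)s_n^{3/4}},\qquad\beta_n=\frac{1}{g(n)s_n^{1/2}}.$$
Both ratios decrease to zero and $\sum_{k\le n}\alpha_k\ge(s_n-1)s_n^{-3/4}\to\infty$, so the pair is admissible. Also $\beta_nL(e^n)\to0$ and $\sum_{k\le n}\beta_k\le2\sqrt{s_n}$.

Fix $K$ and put $u_n=\log r_n$. By (3.4),
$$0\le u_{n+1}-u_n\le\min\big\{\sqrt K\,\beta_ng(u_n),\ K\beta_n^2g(u_n)^2\big\}.$$
The first bound gives $\int_{u_0}^{u_n}du/g(u)\le2\sqrt{Ks_n}$, whereas $\int_0^{n-1}du/g(u)\ge s_n-3$. Hence $u_n\le n-1$ for large $n$. If $u_n\to\infty$, the second bound would give, for large $n$,
$$\int_{n-1}^\infty\frac{du}{g(u)^2}\le\int_{u_n}^\infty\frac{du}{g(u)^2}\le K\sum_{k\ge n}\beta_k^2\le\frac{K}{s_n}\int_{n-1}^\infty\frac{du}{g(u)^2}.$$
This is impossible, because the integral is positive and finite and $s_n\to\infty$. Thus $\{r_n\}$ is bounded, (3.5) holds, and Theorem 3.4 applies. $\square$
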